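# Differentially-Private Clustering of Overlapping Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-tuple clustering problem of Cohen, Kaplan, Mansour, Stemmer and Tsfadia, every record is an unordered set of $k$ points in $\mathbb R^d$, one from each of $k$ unknown balls that are far apart. We ask what happens when the balls may overlap, so that there is no canonical way to align two tuples.

For balls of a common radius $r$, almost nothing is lost. We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that recovers all the centers, with their multiplicities, from $n$ tuples to within $O(r)+\tilde O\big(r\sqrt{kd}/(\varepsilon n)\big)$. This is optimal up to logarithmic factors, even for ordered tuples. For balls of different radii, overlap has a polynomial cost. In the plane, locating every center to within a constant multiple of its own radius takes $\Omega(k/\varepsilon)$ tuples, whereas $\tilde O(\sqrt k/\varepsilon)$ suffice for far balls.

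## 1 Introduction

A common way to make an estimator differentially private is to run it on disjoint parts of the data and combine the answers privately [NRS07]. For clustering and for mixture models, each answer is a list of $k$ vectors in no particular order. Cohen et al. [CKM+21] isolated the task of combining such lists and named it *$k$-tuple clustering*. They assume that there are $k$ balls, far from one another compared with their radii, and that every tuple has one point in each ball. The distance between the balls reveals which points correspond, and corresponding points can then be averaged.

An estimator can be accurate even when some of the parameters it estimates are close together. In that case the correspondence disappears. For example, let each tuple be a randomly rotated regular $k$-gon inscribed in a fixed circle. Any two tuples are close, but nearest-point matchings among three of them need not be consistent. Merging the balls that touch does not help, since it merges the whole circle.

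**Question 1.1.** *Does private $k$-tuple clustering need the balls to be far apart?*

When balls overlap, the data no longer determine a partition of the points. We therefore keep the goal that the applications in [CKM+21] rely on, which is to locate the centers.

**Definition 1.2** (informal, see Definition 3.1). The input is a collection of $n$ unordered $k$-tuples. Each consists of one point from each of $k$ unknown balls $B(c_i,r_i)$, which may intersect or coincide. The goal is a $k$-tuple whose points can be numbered so that $\|y_i-c_i\|\le\lambda r_i$ for all $i$. We call $\lambda$ the *dilation*.

Without privacy, any input tuple achieves $\lambda=1$.

### 1.1 Our results for overlapping balls

The answer to Question 1.1 depends on whether the radii are equal.

**Theorem 1.3** (informal, see Theorem 4.9 and Proposition 5.1). *Suppose that all radii equal a given $r$ and that $\varepsilon n$ is at least logarithmic. Then a polynomial-time private algorithm achieves dilation $O(1)+\tilde O\big(\sqrt{kd}/(\varepsilon n)\big)$. It needs no separation and no bound on the domain, and a tenth of the tuples may be arbitrary. The dilation is optimal up to logarithmic factors.*

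The table compares this with earlier methods, for equal radii.

| Method | Separation | Tuples | Dilation |
|---|---|---|---|
| Averaging in [CKM+21] | needed | $\tilde O(k\sqrt d/\varepsilon^2)$ | $O(1)$ |
| FriendlyCore [TCK+22] | needed | $\tilde O(\sqrt{kd}/\varepsilon)$ | $O(1)$ |
| Masking one tuple [AAL23] | none | $\tilde O(1/\varepsilon)$ | $\tilde O(\sqrt{kd}/\varepsilon)$ |
| Exponential mechanism on a net (exponential time, bounded domain) | none | $\tilde O(kd/\varepsilon)$ | $O(1)$ |
| **This work** | none | any $n\ge\tilde\Omega(1/\varepsilon)$ | $O(1)+\tilde O(\sqrt{kd}/(\varepsilon n))$ |

**Theorem 1.4** (informal, see Theorem 5.3). *In the plane, if the radii take two values with ratio $2\lambda$, then dilation $\lambda$ requires $\Omega(k/(\lambda\varepsilon))$ tuples.*

Thus, for radii within a constant ratio $\gamma\ge2$, the best dilation achievable with $\tilde O(\sqrt k/\varepsilon)$ planar tuples is $\Theta(\gamma)$. The same construction shows that the $O(1)$ term in Theorem 1.3 cannot be smaller than $2$.

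We now outline the algorithm. It never aligns the tuples. It chooses $\tilde O(k)$ sites privately, represents each tuple as a measure of mass $k$ on the sites, and releases a noisy average of these measures. The noise has magnitude $\sigma\approx\sqrt k/(\varepsilon n)$ per coordinate. The difficulty is that the noisy measure must be reachable from the true one by moving *every* piece of mass only a short way.

Independent noise on the sites fails. If the sites lie along a path, it creates an imbalance of $\sigma\sqrt k$ between the two halves, while short moves carry only $O(1)$ mass across the middle. Independent noise on the transfers between nearby sites also fails, since a site can have $k$ neighbors. Both need $n\approx k/\varepsilon$.

We show instead that the edges of any graph can be covered by vertex sets that expand well and overlap little (Lemma 3.3). We add independent zero-sum noise on each set. This hides the effect of any one tuple, and it can be absorbed by moving mass along at most two edges.

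### 1.2 Applications

Any estimator of $k$ unlabeled vectors, such as the means of a mixture with overlapping components, can be made private with $\tilde O(\sqrt{kd}/\varepsilon)$ times as many samples and a constant-factor loss in accuracy (Section 6). The reduction of Arbas, Ashtiani and Liaw [AAL23], specialized to vectors, loses a factor of about $\sqrt{kd}/\varepsilon$ in accuracy.

### 1.3 Other Related Work

The closest works are [CKM+21], [TCK+22] and [AAL23]. The last of these identifies the ordering of the components as the obstacle to averaging. It avoids averaging altogether by adding noise to a single tuple, so its error does not decrease with $n$. Nissim, Raskhodnikova and Smith [NRS07] had earlier aggregated sets of centers in a matching distance, also by perturbing one well-chosen answer.

Private measures in the earth mover's distance are studied in [BSV22, GHK+23], where the noise is also adapted to the geometry. Private Wasserstein barycenters are studied in [GKB+25]. These works control an average displacement, with an error proportional to the diameter of the domain. We need the maximum displacement to be proportional to $r$.

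Several of our tools are borrowed.

- The averaging step follows [TCK+22, AL22].
- Greedy selection from a grid after a random projection appears in [GKM20, CNX20]. Selecting only among candidates of positive score is from [BNS13].
- The rounding step adapts an idea for capacitated $k$-center [KS00].
- Recursive splitting along sparse cuts is the usual route to expander decompositions [KVV04].
- Smooth weights built from random partitions are in the spirit of [LN05].
- Proposition 5.1 is a standard fingerprinting argument [BUV14, CWZ23]; see [PTU24] for related bounds. Lemma 5.2 is in the spirit of the lower bound for private sampling in [RSSS21].

## 2 Preliminaries

### 2.1 Notation

A $k$-tuple is a multiset of $k$ points, and a database is $\mathcal T=(X_1,\dots,X_n)$. Norms are Euclidean and logarithms are natural. Throughout, $\varepsilon,\delta,\beta\in(0,1/2]$ and
$$L=\log\frac{2nk}{\beta\delta}.$$
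A hypothesis $a\gtrsim b$ means that $a/b$ exceeds a sufficiently large universal constant. For our algorithms we prove $(O(\varepsilon),O(\delta))$-privacy and failure probability $O(\beta)$. Dividing the three parameters by constants then gives the statements as written. Running times count operations on real numbers.

### 2.2 Differential Privacy

Two distributions $P,Q$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and vice versa. An algorithm is $(\varepsilon,\delta)$-DP if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two databases that differ in one record. For us a record is an entire tuple. We use post-processing, basic composition, the Laplace mechanism and the following facts [DR14].

- *Gaussian mechanism.* $\mathcal N(0,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$ are $(\varepsilon,\delta)$-indistinguishable if $\sigma\ge\|b\|\sqrt{2\log(1.25/\delta)}/\varepsilon$.
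- *Advanced composition.* If $\varepsilon_0=\varepsilon/\sqrt{t\log(2/\delta)}$, then $t$ adaptive $(\varepsilon_0,\delta_0)$-DP steps are together $(O(\varepsilon),t\delta_0+\delta)$-DP.
- *Exponential mechanism.* For a score $q$ of sensitivity $1$, choosing among $N$ candidates with probability proportional to $e^{\varepsilon q/2}$ is $(\varepsilon,0)$-DP. The chosen score is within $(2/\varepsilon)\log(N/\beta)$ of the best with probability $1-\beta$.
- *Group privacy.* Changing $h$ records gives $\big(h\varepsilon,\ \delta\frac{e^{h\varepsilon}-1}{e^\varepsilon-1}\big)$-indistinguishable outputs.

### 2.3 Transport, Projections and Cuts

All measures are finitely supported, and we identify a tuple with its counting measure. Write $S^\rho$ for the closed $\rho$-neighborhood of a set $S$. The next fact is a form of the max-flow min-cut theorem.

**Fact 2.1.** *Let $\nu,\mu$ be nonnegative measures. All the mass of $\nu$ can be moved by distance at most $\rho$, without exceeding $\mu$ anywhere, if and only if $\nu(S)\le\mu(S^\rho)$ for all $S$. If both measures are integral, the transport can be taken integral.*

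For measures of equal mass, $W(\nu,\mu)$ denotes the least such $\rho$. This is a metric with convex balls, computable in polynomial time. On tuples, $W(X,Y)=\min_\pi\max_i\|x_i-y_{\pi(i)}\|$.

**Fact 2.2** ([JL84]). *A suitably scaled Gaussian matrix with $O(\log(N/\beta))$ rows preserves all distances among $N$ fixed points to within a factor $1\pm1/3$, with probability $1-\beta$.*

**Fact 2.3** ([LR99]). *Given nonnegative edge weights $w$ on a vertex set $A$, one can find in polynomial time a cut that minimizes $w(S,A\setminus S)/\min\{|S|,|A\setminus S|\}$ up to a factor $O(\log|A|)$.*

We also use that $g\sim\mathcal N(0,\sigma^2I_d)$ satisfies $\|g\|\le\sigma(\sqrt d+\sqrt{2\log(1/\beta)})$ with probability $1-\beta$.

### 2.4 Averaging among Friends

The next lemma is a variant of the averaging methods of [TCK+22, AL22].

**Lemma 2.4.** *Fix a symmetric "friendship" relation on records, a vector-valued map $f$ and a linear map $M$. Suppose that any two friends $X,X'$ satisfy $f(X)-f(X')=Mb$ for some $b$ with $\|b\|\le D$. For $n\gtrsim L/\varepsilon$ there is an $(\varepsilon,\delta)$-DP algorithm that either aborts or outputs*
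$$\sum_j\omega_jf(X_j)+Mg,\qquad g\sim\mathcal N(0,\sigma^2I),\qquad\sigma=O\Big(\frac{D\sqrt{\log(2/\delta)}}{\varepsilon n}\Big),$$
*where $\omega$ is a probability vector.*

*Suppose further that at least $0.9n$ "good" records are friends of one another and of themselves. Then the algorithm aborts with probability at most $\beta$, every good record has $\omega_j\ge1/n$, and every record with $\omega_j>0$ has a good friend.*

*Proof.* Let $n_j$ be the number of friends of $X_j$ in the database, and let $w_j$ be $(n_j-0.6n)/(0.3n)$ clipped to $[0,1]$. Abort if $\sum_jw_j+\mathrm{Lap}(6/\varepsilon)<0.7n$ or if $w=0$. Otherwise use $\omega=w/\sum_jw_j$. Good records have $w_j=1$, and the utility claims follow.

For privacy, regard the weights $w,w'$ of two neighboring databases as vectors indexed by their $n+1$ records. Then $\|w-w'\|_1\le10/3+2\le6$. If either total weight is below $n/2$, both executions abort with probability at least $1-\delta$.

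Otherwise $\|\omega-\omega'\|_1\le24/n$. A record with positive weight in either database has more than $0.6n-1$ friends among the $n-1$ shared records. Hence any two such records have a common friend, and their $f$-values differ by $Mb$ with $\|b\|\le2D$. The two weighted averages therefore differ by $Mb$ with $\|b\|\le48D/n$. Apply the Gaussian mechanism, post-process by $M$, and compose with the test. ∎

## 3 $k$-Tuples with Overlapping Balls

**Definition 3.1** (transversal). A $k$-tuple is a *transversal* of a family $\mathcal B=\{B(c_i,r_i)\}_{i=1}^k$ of closed balls if its points can be numbered so that the $i$th point lies in the $i$th ball. Let $\lambda\mathcal B=\{B(c_i,\lambda r_i)\}_{i=1}^k$. An algorithm *achieves dilation $\lambda$* for a class of families if, for every $\mathcal B$ in the class and every database of transversals of $\mathcal B$, it outputs a transversal of $\lambda\mathcal B$ with probability at least $0.9$.

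For far balls, being a transversal is what [CKM+21] call being partitioned by $\mathcal B$. If all radii equal $r$ and $C$ is the tuple of centers, then $Y$ is a transversal of $\lambda\mathcal B$ exactly when $W(Y,C)\le\lambda r$. Our algorithms need only the following weaker promise.

**Definition 3.2** (concentrated database). $\mathcal T$ is *$r$-concentrated around* a $k$-tuple $C$ if at least $0.9n$ of its tuples satisfy $W(X_j,C)\le r$. We call these tuples *good*.

### 3.1 Additional Facts

For a vertex set $S$ in a graph, let $\partial S$ be the set of endpoints, on both sides, of the edges leaving $S$.

**Lemma 3.3** (expanding cover). *Given a graph on $N$ vertices, one can find in polynomial time vertex sets $A_1,A_2,\dots$ such that, for some $K=O(\log^2(2N))$ with $K\ge1$:*

1. *every edge has both endpoints in some $A_t$;*
2. *every vertex lies in at most $K$ of the sets;*
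3. *$\min\{|A_t\cap S|,|A_t\setminus S|\}\le K\,|A_t\cap\partial S|$ for all $t$ and all $S$.*

*Proof.* Put $b=1+\log_2N$. We work in rounds. Let $H$ be the graph formed by the edges not yet covered, without isolated vertices, and let $N'$ be its number of vertices. Give the edge $uv$ weight $1/\deg_H(u)+1/\deg_H(v)$. An edge set $F$ then has weight
$$w(F)=\sum_v\frac{\deg_F(v)}{\deg_H(v)},\tag{1}$$
which is at most the number of endpoints of $F$.

Start with all the vertices of $H$ in one part. Split a part whenever Fact 2.3 finds a cut in it with ratio at most $1/(4b)$. Add the final parts to the cover. In a final part every cut has ratio $\Omega(1/b^2)$, so (1) gives item 3.

Charge the weight of each split evenly to the vertices on its smaller side. A vertex is charged at most $\log_2N$ times, so the edges between parts have total weight at most $N'/4$. These are the edges that remain uncovered. By (1), at least $N'/2$ vertices keep at most half of their degree.

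Consider the potential $\sum_{v\in H}(1+\log_2\deg_H(v))$. It is at most $bN'$, and it drops by at least $N'/2$ in the round. So every round multiplies it by at most $1-1/(2b)$, and no edge remains after $O(b^2)$ rounds. This gives item 1. Item 2 follows because the parts added in one round are disjoint. ∎

**Lemma 3.4** (rounding). *Let $\nu$ be a nonnegative measure with $W(\nu,C)\le\rho$ for an unknown $k$-tuple $C$. From $\nu$ and $\rho$ one can compute in polynomial time a $k$-tuple $R$ with $W(R,C)\le15\rho$.*

*Proof.* Fix a transport from $C$ to $\nu$ of range $\rho$. Every support point $v$ receives mass from some $c_i$, whose whole unit lands within $2\rho$ of $v$. Hence $\nu(B(v,2\rho))\ge1$.

Choose a maximal set of support points with pairwise distances greater than $4\rho$, and call them hubs. Move all mass to the nearest hub. This moves mass by at most $4\rho$ and gives every hub mass at least $1$. Join two hubs if they are within distance $10\rho$. The unit of $c_i$ now lies within $5\rho$ of $c_i$, and hence in one connected component. So every component has integer mass.

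Root a spanning tree in each component. Let every non-root hub send to its parent, out of its own mass, the fractional part of the mass of its subtree. It can do so because its mass is at least $1$. After these simultaneous moves every subtree has integer mass, and therefore so does every hub. The total displacement from $C$ is at most $\rho+4\rho+10\rho$. ∎

## 4 Our Algorithms

Sections 4.1–4.3 work in $\mathbb R^m$ with $m=O(L)$. Section 4.1 aggregates tuples that have been encoded as measures on public sites. Sections 4.2 and 4.3 give two ways to build the encoding, one for many tuples and one for few. Section 4.4 handles arbitrary dimension. If a subroutine aborts or fails, the whole algorithm aborts.

### 4.1 Algorithm PrivateTransport

**Definition 4.1** (encoding). A *$(\rho,\theta)$-encoding* consists of:

- a list $Z$ of $N$ sites in $\mathbb R^m$, with repetitions allowed;
- a set of *valid* tuples, with a symmetric friendship relation on it;
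- for every valid $X$, a *profile* $p(X)\in\mathbb R^Z_{\ge0}$ of total mass $k$.

Any two friends must satisfy
$$p(X)-p(X')=\sum_{u,v\in Z}f_{uv}(\mathbf 1_u-\mathbf 1_v)$$
for some flow $f\ge0$ that is supported on pairs at distance at most $\rho$ and has load $\sum_v(f_{uv}+f_{vu})\le\theta$ at every site $u$. Invalid tuples have no friends.

The encoding *$\kappa$-fits* a database concentrated around $C$ if:

- (a) the good tuples are valid, and are friends of one another and of themselves;
- (b) $W(p(X),C)\le\rho$ for every friend $X$ of a good tuple;
- (c) the profiles of the good tuples sum to at least $\kappa n$ at every site.

> **Algorithm 4.2** (PrivateTransport)
>
> *Input:* A database $\mathcal T$ and a public $(\rho,\theta)$-encoding.
>
> *Operation:*
> 1. Join two sites if they are within distance $\rho$. Compute a cover $(A_t)$ of this graph by Lemma 3.3.
> 2. For $b=(b_t)_t$ with $b_t\in\mathbb R^{A_t}$, define $Mb=\sum_t(b_t-\bar b_t\mathbf 1_{A_t})\in\mathbb R^Z$, where $\bar b_t$ is the mean entry of $b_t$.
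> 3. Apply Lemma 2.4 to the profiles, with this $M$ and $D=\theta\sqrt N$. Call the result $\nu$.
> 4. Round $\nu$ by Lemma 3.4 with radius $3\rho$, and output the resulting tuple $R$.

#### 4.1.1 Properties of PrivateTransport

**Claim 4.3.** *Let $n\gtrsim L/\varepsilon$. PrivateTransport is $(\varepsilon,\delta)$-DP. If the encoding $\kappa$-fits the database, $\log N=O(L)$, and $n\gtrsim\theta\sqrt NL^5/(\kappa\varepsilon)$, then $W(R,C)\le45\rho$ with probability $1-\beta$.*

*Proof. Privacy.* Take the flow between two friends, and assign each edge to one set $A_t$ that contains it. Let $b_t$ be the sum of the terms $f_{uv}(\mathbf 1_u-\mathbf 1_v)$ assigned to $A_t$. Each $b_t$ sums to zero, so $Mb=p(X)-p(X')$. Also $\sum_t|b_t(u)|\le\theta$ at each site, so $\|b\|^2\le\theta^2N$. Thus Lemma 2.4 applies, and Step 4 is post-processing.

*Utility.* Write $\nu=\mu+\xi$, where $\mu$ is the weighted average of the profiles and $\xi=Mg$. By (b) and convexity, $W(\mu,C)\le\rho$. By (c), $\mu(z)\ge\kappa$ at every site.

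We have $\xi=\sum_t\xi_t$, where $\xi_t$ is supported on $A_t$ and sums to zero. With probability $1-\beta$, all entries of all the $\xi_t$ are bounded in absolute value by
$$\tau=O(\sigma\sqrt L)=O\big(\theta\sqrt NL/(\varepsilon n)\big).$$
Since $K=O(L^2)$, the assumption on $n$ gives $2K^2\tau\le\kappa$. In particular $|\xi(z)|\le K\tau\le\kappa$, so $\nu$ is a nonnegative measure of mass $k$.

Fix a set $S$ of sites. Let $S'$ and $S''$ be the sets of sites within one and two edges of $S$, respectively. Since $\xi_t$ sums to zero, items 2 and 3 of Lemma 3.3 give
$$|\xi(S')|\le\tau\sum_t\min\{|A_t\cap S'|,|A_t\setminus S'|\}\le K^2\tau\,|\partial S'|.$$
No edge joins $S$ to the complement of $S'$, so $\partial S'\subseteq S''\setminus S$. Therefore
$$\xi(S)=\xi(S')-\xi(S'\setminus S)\le(K^2+K)\tau\,|S''\setminus S|\le\mu(S''\setminus S).$$
Thus $\nu(S)\le\mu(S'')$ for every $S$, and Fact 2.1 gives $W(\nu,\mu)\le2\rho$. So $W(\nu,C)\le3\rho$, and Lemma 3.4 completes the proof. ∎

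### 4.2 Algorithm GreedySites

Let $\Gamma=m^{-1/2}\mathbb Z^m$. Every point is within distance $1/2$ of $\Gamma$. A unit ball contains at most $7^m$ points of $\Gamma$, because the cubes of volume $m^{-m/2}$ around them lie in a ball of radius $3/2$, whose volume is at most $(3/2)^m(2\pi e/m)^{m/2}$.

> **Algorithm 4.4** (GreedySites)
>
> *Input:* A database $\mathcal T$ of tuples in $\mathbb R^m$.
>
> *Operation:*
> 1. Start with an empty list $Z$ and all points unmarked. Put $\varepsilon_0=\varepsilon/\sqrt{3k\log(2/\delta)}$.
> 2. Repeat at most $3k$ times:
>    - For $z\in\Gamma$, let $q(z)$ count the tuples with an unmarked point within distance $1$ of $z$. Put $q(\mathsf{stop})=3n/8$.
>    - Choose from $\{z:q(z)>0\}\cup\{\mathsf{stop}\}$ with probability proportional to $e^{\varepsilon_0q/2}$.
>    - On $\mathsf{stop}$, leave the loop. Otherwise append $z$ to $Z$. In each tuple counted by $q(z)$, mark the nearest unmarked point to $z$.
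> 3. Call $X$ valid if its unmarked points can be sent to sites within distance $3$, at most two to each site. Send each marked point to the site that marked it, and let $p(X)$ count the points sent to each site. Call valid tuples $X,X'$ friends if $W(X,X')\le1$.
> 4. Output the result $R$ of PrivateTransport with $\rho=7$ and $\theta=6$.

Ties and assignments are resolved by fixed rules. Hence the marks and the profile of a tuple depend only on that tuple and on $Z$.

#### 4.2.1 Properties of GreedySites

**Claim 4.5.** *Let $n\gtrsim\sqrt kL^5/\varepsilon$. GreedySites is $(\varepsilon,\delta)$-DP. If $\mathcal T$ is $\frac12$-concentrated around $C$, then $W(R,C)\le315$ with probability $1-\beta$.*

*Proof. Privacy.* Given the earlier sites, $q$ has sensitivity $1$. Each of two neighboring databases has at most $k7^m$ candidates that the other lacks, and all of these have score $1$. Comparing them with $\mathsf{stop}$ bounds their total probability by
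$$k7^m\exp\big(-\varepsilon_0(3n/8-1)/2\big)\le\delta/k.$$
Conditioned on choosing a shared candidate, the round is the exponential mechanism. So a round is $(\varepsilon_0,4\delta/k)$-DP, and advanced composition applies to Step 2.

For two friends, match their points within distance $1$, and send one unit of flow between the sites of each matched pair. These sites are within distance $3+1+3$. A site receives at most three points of each tuple, so the load is at most $6$. Hence Step 3 always defines a $(7,6)$-encoding, and Claim 4.3 covers Step 4.

*Utility.* There are at most $nk7^m+1$ candidates in a round. With probability $1-\beta$, every choice therefore has score within $n/40$ of the best. Each chosen site then marks at least $0.35n$ of the $nk$ points, so $\mathsf{stop}$ is chosen within $3k$ rounds. At that time $q(z)\le0.4n$ for all $z\in\Gamma$.

Each site marks points of at least $0.35n-0.1n=n/4$ good tuples, which gives (c) with $\kappa=1/4$. Condition (b) holds because $3+1+\frac12\le7$.

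For (a), we must show that the good tuples are valid. Let $c_i^*\in\Gamma$ be within distance $1/2$ of $c_i$, and match every good tuple to $C^*=\{c_i^*\}$ within distance $1$. Since $q(c_i^*)\le0.4n$, the partner of $c_i^*$ is marked in at least $n/2$ good tuples. Divide the unit of $c_i^*$ equally among these marked partners, and pass each share to the site that marked the partner.

A share has size at most $2/n$ and travels at most $2$. A site makes at most $n$ marks, so it receives mass at most $2$. It follows that every good tuple can be transported into $2Z$ within distance $3$. By Fact 2.1 this can be done integrally, which proves (a). Now apply Claim 4.3 with $N\le3k$. ∎

### 4.3 Algorithm SmoothSites

With fewer than $\sqrt k/\varepsilon$ tuples we cannot afford $k$ rounds of selection. We work at a coarser scale, where the tuples differ only by a small amount $\eta$, and we make the encoding vary smoothly with the tuple. Set
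$$a=5+\log k,\qquad J=\lceil\log_2(k/\beta)\rceil,\qquad\eta=\min\Big\{\frac1{12a},\ \frac{\varepsilon n}{K_0L^9\sqrt k}\Big\},$$
where $K_0$ is a large constant.

Take $J$ independent, uniformly shifted cubic grids of side $4m$. For a cell $v$ of any of these grids, define
$$\phi_v(x)=\min\{1,\operatorname{dist}(x,\mathbb R^m\setminus v)\},\qquad \psi_v(x)=e^{a(\phi_v(x)-1)},$$
$$h_v(X)=\sum_{x\in X}\psi_v(x),\qquad F_v(X)=5+\log h_v(X).$$
If $X$ has no point in $v$, then $h_v(X)=e^{-5}$ and $F_v(X)=0$. So the vector $F(X)$ has at most $kJ$ nonzero entries. Since $\phi_v$ is $1$-Lipschitz,
$$|F_v(X)-F_v(X')|\le a\,W(X,X').\tag{2}$$

> **Algorithm 4.6** (SmoothSites)
>
> *Input:* A database $\mathcal T$ of tuples in $\mathbb R^m$.
>
> *Operation:*
> 1. Draw the grids. Apply Lemma 2.4 to $F$, with friendship $W(X,X')\le2\eta$, $M=I$ and $D=2a\eta\sqrt{2kJ}$. Use only the coordinates that are nonzero for some input tuple. Call the result $\hat F$.
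> 2. *Select* the cells with $\hat F_v\ge4$, and discard the other coordinates. Place $m_v=\lceil e^{\hat F_v-5}\rceil$ sites at the center of each selected cell. Abort if there are more than $15Jk$ sites.
> 3. Call $X$ valid if $|F_v(X)-\hat F_v|\le1$ for all selected $v$, and every $x\in X$ has $\psi_v(x)\ge1/2$ for some selected $v$. Call valid tuples friends if $W(X,X')\le2\eta$.
> 4. Define $p(X)$ as follows. Divide each point $x$ among the selected cells in proportion to $g_v(x)=\psi_v(x)-e^{-a}$. Divide the mass of each cell equally among its sites.
> 5. Output the result $R$ of PrivateTransport with $\rho=5m^{3/2}$ and $\theta=200Ja\eta$.

#### 4.3.1 Properties of SmoothSites

**Claim 4.7.** *Let $n\gtrsim L/\varepsilon$. SmoothSites is $(\varepsilon,\delta)$-DP. If $\mathcal T$ is $\eta$-concentrated around $C$, then $W(R,C)\le225m^{3/2}$ with probability $1-\beta$.*

*Proof. Privacy of the sites.* By (2), the value of $D$ in Step 1 is valid. The noise has standard deviation $O(\eta\sqrt kL^2/(\varepsilon n))=O(1/(K_0L^7))$. On any $(n+1)kJ$ coordinates it is therefore at most $1/4$ in absolute value, except with probability $\beta\delta$.

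For two neighboring databases, imagine running Step 1 on the union of their coordinate sets. Lemma 2.4 applies to these two executions. An added coordinate has true value $0$, so except with probability $\delta$ none of them is selected. Hence the selected cells and their values are $(\varepsilon,O(\delta))$-DP.

*The encoding.* Fix any outcome of Step 2 and a valid tuple $X$. For a selected cell we have $e^{\hat F_v-5}\le m_v\le e^{\hat F_v-4}$, so
$$e^{-2}m_v\le h_v(X)\le e\,m_v.\tag{3}$$
The function $g_v$ vanishes outside $v$. For $x\in X$, the sum $s(x)$ of $g_v(x)$ over the selected cells therefore lies in $[1/3,J]$. Write $\pi_v(x)=g_v(x)/s(x)$.

Let $X'$ be a friend of $X$, and let $x,x'$ be matched points. Then $|g_v(x)-g_v(x')|\le(e^{2a\eta}-1)\psi_v(x)\le3a\eta\,\psi_v(x)$. At most $2J$ cells contain $x$ or $x'$, so $|s(x)-s(x')|\le6Ja\eta$. Consequently
$$|\pi_v(x)-\pi_v(x')|\le\frac{|g_v(x)-g_v(x')|}{s(x')}+\frac{g_v(x)\,|s(x)-s(x')|}{s(x)s(x')}\le63Ja\eta\,\psi_v(x).$$

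Route the positive part of $\pi(x)-\pi(x')$ directly to its negative part. The cells involved contain $x$ or $x'$, so their centers are within $4m^{3/2}+2\eta\le\rho$ of each other. Summing over $x$ and using (3), the load on cell $v$ is at most $63Ja\eta\,h_v(X)\le\theta m_v$. Spreading it equally over the sites gives load at most $\theta$ at each. So Steps 3 and 4 always define a $(\rho,\theta)$-encoding, and privacy follows from Claim 4.3.

*Utility.* In one grid, $c_i$ has $\phi_v(c_i)=1$ for its own cell with probability $(1-\frac1{2m})^m\ge\frac12$. So with probability $1-\beta$, every $c_i$ has a cell $v_i$ with $\phi_{v_i}(c_i)=1$, and then $F_{v_i}(C)\ge5$.

Tuples of positive weight in Step 1 are within $3\eta$ of $C$. By (2) and the bound on the noise, $|\hat F_v-F_v(C)|\le1/2$ on all the coordinates used. These include the cells $v_i$, which are therefore selected. A good tuple has $|F_v(X)-\hat F_v|\le\frac12+\frac1{12}$, and its point matched to $c_i$ has $\psi_{v_i}\ge e^{-1/12}$. Thus good tuples are valid, and (a) holds. Condition (b) holds because $2m^{3/2}+3\eta\le\rho$.

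By (3), a valid tuple has $\sum_xg_v(x)=h_v(X)-e^{-5}\ge h_v(X)/2$ in every selected cell. Its profile is therefore at least $1/(2e^2J)\ge1/(15J)$ at every site. This gives $N\le15Jk$, so Step 2 does not abort, and it gives (c) with $\kappa=1/(17J)$. Finally, $\theta\sqrt NL^5/\kappa=O(\eta\sqrt kL^{8.5})$, so Claim 4.3 applies by the choice of $\eta$. ∎

### 4.4 Algorithm PrivateOverlappingCenters

The main algorithm solves the problem in a random projection. It then uses each point of the solution to define a weighted average of every original tuple.

> **Algorithm 4.8** (PrivateOverlappingCenters)
>
> *Input:* A database $\mathcal T$ of tuples in $\mathbb R^d$, and a radius $r>0$.
>
> *Operation:*
> 1. Draw the matrix of Fact 2.2 for $(n+1)k$ points, with $m=O(\log(2nk/\beta))$ rows. Multiply it by $3/(8r)$ and call it $P$.
> 2. If $n$ satisfies the hypothesis of Claim 4.5, run GreedySites on $P\mathcal T$ and put $E=315$. Otherwise run SmoothSites on $2\eta P\mathcal T$, divide its output by $2\eta$, and put $E=225m^{3/2}/(2\eta)$. Call the resulting points $z_1,\dots,z_k$.
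> 3. For each tuple $X$ and each $i$, define $y_i(X)=\sum_{x\in X}w_x\,x$, where the weights sum to $1$ and $w_x\propto\exp(-a\|Px-z_i\|/E)$.
> 4. Put $D_0=r\min\{32E,66a\}$. Call $X,X'$ friends if $\|y_i(X)-y_i(X')\|\le D_0$ for all $i$. Apply Lemma 2.4 to $(y_1(X),\dots,y_k(X))$, with $M=I$ and $D=D_0\sqrt k$. Output the resulting $k$ points as a tuple $Y$.

#### 4.4.1 Properties of PrivateOverlappingCenters

**Theorem 4.9** (privacy and utility). *Let $n\gtrsim L/\varepsilon$. PrivateOverlappingCenters is $(\varepsilon,\delta)$-DP on all databases. If $\mathcal T$ is $r$-concentrated around $C$, then with probability $1-\beta$,*
$$W(Y,C)=O(r)\cdot\Big(1+\frac{L^{11}\sqrt{kd}}{\varepsilon n}\Big).$$
*If moreover $n\gtrsim\sqrt kL^5/\varepsilon$, then*
$$W(Y,C)=O(r)\cdot\Big(1+\frac{\sqrt{kd\log(2/\delta)}}{\varepsilon n}\Big).$$

*Proof. Privacy.* The matrix $P$ is independent of the data. Compose Claim 4.5 or Claim 4.7 with Lemma 2.4.

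*Utility.* With probability $1-\beta$, all points $x,x'$ of $\mathcal T$ and $C$ satisfy
$$\frac{\|x-x'\|}{4r}\le\|Px-Px'\|\le\frac{\|x-x'\|}{2r}.\tag{4}$$
Then $P\mathcal T$ is $\frac12$-concentrated around $PC$. By Claim 4.5 or Claim 4.7, we may number $C$ so that $\|z_i-Pc_i\|\le E$ for all $i$.

Fix $i$ and a good tuple $X$, and write $d_x=\|Px-z_i\|$. The entropy of the weights is at most $\log k\le a$. It equals
$$\frac aE\sum_xw_xd_x+\log\sum_xe^{-ad_x/E}\ \ge\ \frac aE\Big(\sum_xw_xd_x-\min_xd_x\Big).$$
Since $\min_xd_x\le E+\frac12$, we get $\sum_xw_x\|Px-Pc_i\|\le3E+\frac12\le4E$. By (4),
$$\|y_i(X)-c_i\|\le\sum_xw_x\|x-c_i\|\le16Er.\tag{5}$$

Let $X'$ be another good tuple. By (5), $\|y_i(X)-y_i(X')\|\le32Er$, which is at most $64ar$ if $E\le2a$.

Suppose instead that $E>2a$. Match each $x\in X$ to a point $x'\in X'$ within distance $2r$. Their projections are within distance $1$, so $w_{x'}/w_x\in[e^{-2a/E},e^{2a/E}]$, and hence $|w_{x'}-w_x|\le(4a/E)w_x$. We have
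$$y_i(X')-y_i(X)=\sum_xw_{x'}(x'-x)+\sum_x(w_{x'}-w_x)(x-c_i).$$
By (5), the norm of this vector is at most $2r+64ar\le66ar$. So in both cases the good tuples are friends.

Every tuple with positive weight in Step 4 has a good friend, so it satisfies $\|y_i(X)-c_i\|\le16Er+D_0\le48Er$. Adding the noise,
$$W(Y,C)\le48Er+O\Big(\frac{D_0\sqrt{k\log(2/\delta)}\,(\sqrt d+\sqrt L)}{\varepsilon n}\Big).$$

If GreedySites was used, then $E=O(1)$, $D_0=O(r)$ and $\sqrt kL=O(\varepsilon n)$. This gives the second bound, and hence the first. Otherwise $\varepsilon n=O(\sqrt kL^5)$, so $1/\eta=O(L^9\sqrt k/(\varepsilon n))$ and $E=O(L^{10.5}\sqrt k/(\varepsilon n))$. Together with $D_0=O(rL)$, this gives the first bound. ∎

**Remark 4.10** (running time). A round of GreedySites enumerates at most $nk7^m=\mathrm{poly}(nk/\beta)$ candidates. The other steps compute matchings, the cover of Lemma 3.3 and explicit sums. The total time is $\mathrm{poly}(n,k,d,1/\beta)$.

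## 5 Lower Bounds

### 5.1 Optimality for Equal Radii

**Proposition 5.1.** *Let $kd\ge2$ and $\delta\le\varepsilon/\sqrt{kd}$. If an $(\varepsilon,\delta)$-DP algorithm achieves dilation $\lambda$ for balls of a given common radius, then*
$$\lambda\ge\max\Big\{1,\ \Omega\Big(\frac{\sqrt{kd}}{\varepsilon n\sqrt{1+\log(2nk)/d}}\Big)\Big\}.$$
*This holds even for ordered tuples.*

*Proof.* A database of identical tuples is consistent with two translates of that tuple at distance $2r$ from each other. Hence $\lambda\ge1$.

By scaling, take $r=\sqrt d+\sqrt{2\log(100nk)}$. Let $q=kd$. Draw $\mu\sim\mathcal N(0,s^2I_q)$, and then independent $x_j\sim\mathcal N(\mu,I_q)$. View each $x_j$ as $k$ points, and translate its $i$th point by $iT$ along the first axis. Run the algorithm, sort its output along that axis, and undo the translations to get $y\in\mathbb R^q$. For large enough $T$, with probability at least $0.8$ we have $\|y-\mu\|\le\rho:=\lambda r\sqrt k$.

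Let $V=(\mu-y)/\sqrt{\rho^2+\|\mu-y\|^2}$. Then $\|V\|\le1$, and the divergence of $V$ in $\mu$ is at least $(q-1)/\sqrt{\rho^2+\|\mu-y\|^2}$. Given the $x_j$, the output $y$ is independent of $\mu$. Gaussian integration by parts in $\mu$ therefore yields
$$\frac q{4\rho}\le\mathrm E[\operatorname{div}V]=\mathrm E\Big\langle V,\frac\mu{s^2}+\sum_j(\mu-x_j)\Big\rangle\le\frac{\sqrt q}s+\sum_j\mathrm E\langle V,\mu-x_j\rangle.$$

Let $U=\langle V,\mu-x_j\rangle$. Define $U'$ in the same way, but with $y$ computed after $x_j$ is replaced by a fresh sample. Given $\mu$ and this new output, $U'$ is a centered Gaussian of variance at most $1$. So $\mathrm EU'_+=\mathrm EU'_-\le0.4$. Both $|U|$ and $|U'|$ are at most $\|\mu-x_j\|$. Applying privacy to the positive and negative parts, conditionally on $\mu$ and all the samples, gives
$$\mathrm EU\le0.4(e^\varepsilon-e^{-\varepsilon})+2\delta\sqrt q\le3\varepsilon.$$
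Letting $s\to\infty$, we obtain $\rho\ge q/(12\varepsilon n)$, which is the claim. ∎

### 5.2 The Cost of Overlap

We first show that it is hard to privately produce even one linear equation satisfied by a hidden sign vector.

**Lemma 5.2.** *Let $t\ge2$. Consider an $(\varepsilon,\delta)$-DP algorithm that maps $n$ records from $[t]\times\{\pm1\}$ to a vector $w\in\mathbb R^t$. Suppose that for every $s\in\{\pm1\}^t$ and every database of records of the form $(i,s_i)$, it achieves $\langle w,s\rangle=1$ with probability at least $0.8$. Then $n\ge\frac1{10}\min\{t/\varepsilon,1/\delta\}$.*

*Proof.* Assume $n\le t/(10\varepsilon)$. Let $P_s$ be the output distribution when the records $(i,s_i)$ have independent uniform indices. Let $s^i$ be $s$ with coordinate $i$ flipped.

To generate the database, first draw all indices from $[t]\setminus\{i\}$. Then replace each record by $(i,s_i)$ independently with probability $1/t$. The initial database has the same distribution for $s$ and $s^i$, and we write $Q$ for the output distribution on it. The number $H\sim\mathrm{Bin}(n,1/t)$ of replacements is independent of the initial database.

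With $x=(e^\varepsilon-1)n/t\le0.2$, we have $\mathrm Ee^{\varepsilon H}\le e^x\le1+2x$. Also $\mathrm Ee^{-\varepsilon H}\ge e^{-0.1}$ by Jensen's inequality. Group privacy gives, for every event $G$,
$$P_s(G)\le e^{0.2}Q(G)+2\delta n/t,\qquad P_{s^i}(G)\ge e^{-0.1}Q(G)-\delta n/t.$$
Hence $P_s(G)\le2P_{s^i}(G)+4\delta n/t$.

Let $G_{s,i}$ be the event that $\langle w,s\rangle=1$ and that the first nonzero coordinate of $w$ is $i$. For fixed $s$, the events $G_{s^i,i}$ are disjoint, and each of them implies $\langle w,s\rangle\ne1$. Averaging over a uniform $s$,
$$0.8\le\mathrm E_s\sum_iP_s(G_{s,i})\le2\,\mathrm E_s\sum_iP_s(G_{s^i,i})+4\delta n\le0.4+4\delta n.$$
So $n\ge1/(10\delta)$. ∎

**Theorem 5.3.** *Let $\lambda\ge1$ and $k\ge48\lambda$. Suppose that an $(\varepsilon,\delta)$-DP algorithm achieves dilation $\lambda$ in the plane, in one of the following two settings:*

1. *all families whose radii lie in $\{1,1/(2\lambda)\}$;*
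2. *all families of unit balls, with $\lambda<2$.*

*Then $n=\Omega\big(\min\{k/(\lambda\varepsilon),\,1/\delta\}\big)$.*

*Proof.* Each input tuple will be a fixed ladder-shaped set with one point missing. The data will be consistent with two families of balls, one that uses the upper rail to account for the missing point and one that uses the lower rail.

*The tuples.* Let $t=\lfloor k/(24\lambda)\rfloor$. In setting 1, let $b=u$ be the least odd integer greater than $\lambda$, and let $h=2u$. In setting 2, let $b=2$, $u=1$ and $h=4$.

The ladder has rails $[2b,4bt]\times\{\pm h\}$ and rungs $\{2bl\}\times[-h,h]$ for $l\in[2t]$. Let $V$ be the set of its points whose coordinates are both even integers. Then $|V|\le24\lambda t\le k$. Let $v_l=(2bl,0)$. The tuple $X_l$ is $V\setminus\{v_l\}$, padded to size $k$ with copies of $(-\lambda-1,0)$.

Define the disjoint regions
$$Q_l=\{|x-2bl|<b,\ |y|\le u\},\qquad Q_+=\{x>0,\ y>u\},\qquad Q_-=\{x>0,\ y<-u\}.$$

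*The balls.* For a nonempty $S\subseteq[2t]$ we define a family $\mathcal B_S$ using a set $U\subseteq V$.

- In setting 1, $U$ consists of the points on the upper rail, and the points with $y\ge0$ on the rungs in $S$. Each $v\in V\setminus U$ gets the ball $B(v,1/(2\lambda))$.
- In setting 2, $U$ consists of the points with $y>0$, and the points $v_l$ with $l\in S$. Each $v\in V\setminus U$ gets the ball $B(v-(0,1),1)$.

In both settings, joining the points of $U$ at distance $2$ gives a tree. Put a unit ball at the midpoint of each tree edge, and a unit ball at each padding point. This makes $k$ balls in total.

For every $l\in S$, the tuple $X_l$ is a transversal of $\mathcal B_S$. To see this, root the tree at $v_l$ and give each edge its endpoint farther from the root.

*A conserved count.* Let $\Omega=Q_+\cup\bigcup_{l\in S}Q_l$. The dilated padding balls miss all the regions. We claim that every other ball of $\lambda\mathcal B_S$ lies in the union of the regions, and is either inside $\Omega$ or disjoint from it.

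In setting 1, the dilated edge balls lie in $\Omega$ because $\lambda<u$. The dilated small balls have radius $1/2$, and their centers are at distance at least $1$ from all region boundaries.

In setting 2, an edge ball is centered at $(4l,1)$ with $l\in S$, or at height at least $3$. Every other ladder ball is centered at $(4l,-1)$ with $l\notin S$, or at height at most $-3$. The claim follows from $\lambda<2$.

Thus all transversals of $\lambda\mathcal B_S$ have the same number of points in $\Omega$, and the same number in the union of the regions. For a tuple $Y$, write $\Delta(Q)=|V\cap Q|-|Y\cap Q|$. Comparing with $X_l$ for some $l\in S$, every transversal $Y$ of $\lambda\mathcal B_S$ satisfies
$$\Delta(Q_+)+\sum_{l\in S}\Delta(Q_l)=1,\qquad\Delta(Q_+)+\Delta(Q_-)+\sum_{l=1}^{2t}\Delta(Q_l)=1.$$

*The reduction.* The tuples $X_l$ are symmetric about the horizontal axis. So for $l\in S$ they are also transversals of the mirror image of $\mathcal B_S$. On a database of such tuples, the output $Y$ is correct for both families with probability at least $0.8$. In that case it also satisfies $\Delta(Q_-)+\sum_{l\in S}\Delta(Q_l)=1$. The three equations give
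$$\sum_{l\in S}\Delta(Q_l)-\sum_{l\notin S}\Delta(Q_l)=1.\tag{6}$$

Map the record $(i,+1)$ to $X_{2i}$ and the record $(i,-1)$ to $X_{2i-1}$. Run the algorithm and output $w_i=\Delta(Q_{2i})-\Delta(Q_{2i-1})$. For the set $S$ that corresponds to $s$, equation (6) reads $\langle w,s\rangle=1$. Lemma 5.2 completes the proof. ∎

## 6 Mixtures with Overlapping Components

Let a distribution have an unordered tuple $C$ of $k$ parameter vectors in $\mathbb R^d$. An example is the tuple of means of a mixture, with the mixing weights appended as an extra coordinate if desired.

**Corollary 6.1.** *Suppose that an estimator uses $s$ independent samples and, with probability $0.95$, returns a tuple $X$ with $W(X,C)\le r$. Let*
$$n\gtrsim\frac{\sqrt k}{\varepsilon}\Big(\sqrt{d\log(2/\delta)}+L^5\Big).$$
*Then an $(\varepsilon,\delta)$-DP estimator that uses $ns$ samples returns $Y$ with $W(Y,C)=O(r)$, with probability $1-\beta$. It calls the given estimator $n$ times and otherwise runs in polynomial time.*

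*Proof.* Run the estimator on $n$ disjoint blocks of samples, and give the results to PrivateOverlappingCenters. One sample affects one tuple, so privacy carries over. By Hoeffding's inequality, the tuples are $r$-concentrated around $C$ except with probability $e^{-n/200}\le\beta$. Apply the second bound of Theorem 4.9. ∎

### 6.1 Comparison to Earlier Reductions

The reductions of [CKM+21, TCK+22] need the distances between the parameters to exceed a multiple of $r$. Corollary 6.1 allows the parameters to be arbitrarily close, or equal.

The reduction of [AAL23] also needs no separation, but it must run the estimator at a much higher accuracy. Suppose that accuracy $\alpha$ costs $s_0\alpha^{-p}$ samples without privacy, for a constant $p\ge2$. Specialized to vectors, that reduction multiplies this cost by $\tilde O\big((kd)^{p/2}/\varepsilon^{p+1}\big)$. Ours multiplies it by $\tilde O(\sqrt{kd}/\varepsilon)$. On the other hand, [AAL23] also treats covariance matrices in an affine-invariant distance, which Corollary 6.1 does not cover.

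## 7 Conclusion

For balls of a common radius, unordered tuples can be aggregated privately and efficiently at the same rate as ordered ones, up to logarithmic factors, however the balls overlap. Separation matters when each center must be located to within a constant multiple of its own radius, or when the dilation must be below $2$.

Our constants and logarithmic factors are large, and we make no claim of practicality. Two questions remain open. The first is whether every dilation above $2$ is achievable for equal radii with $\tilde O(\sqrt{kd}/\varepsilon)$ tuples. The second is whether $\tilde O(k/\varepsilon)$ tuples suffice for unequal radii in fixed dimension.

## References

- [AAL23] J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.
- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
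- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BSV22] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. arXiv:2204.09167.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CKM+21] E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Differentially-private clustering of easy instances. ICML 2021; arXiv:2112.14445.
- [CNX20] A. Chaturvedi, H. Nguyen, E. Xu. Differentially private $k$-means clustering via exponential mechanism and max cover. arXiv:2009.01220.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv preprint, 2023.
- [DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
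- [GHK+23] B. Ghazi, J. He, K. Kohlhoff, R. Kumar, P. Manurangsi, V. Navalpakkam, N. Valliappan. Differentially private heatmaps. AAAI 2023.
- [GKB+25] A. Gu, S. Kunapuli, M. Bun, E. Chien, K. Greenewald. Differentially private Wasserstein barycenters. arXiv:2510.03021.
- [GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
- [KS00] S. Khuller, Y. Sussmann. The capacitated $K$-center problem. SIAM J. Discrete Math., 2000.
- [KVV04] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. J. ACM, 2004.
- [LN05] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. Invent. Math., 2005.
- [LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.
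- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [PTU24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
- [RSSS21] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
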